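# Exact ℓ₁ solution of linear inequalities by Newton's method on sums of Huber functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber continuation is known to reach an ℓ₁ solution after finitely many Newton steps. We obtain explicit bounds for a variant that adds each new Huber function to the earlier ones instead of discarding them. The subproblems remain piecewise quadratic and are treated by Newton's method with exact line search. Let $A$ be $m\times n$ of rank $n$. In exact arithmetic, and for every real $b$, the method minimizes $\|Ax-b\|_1$ exactly in $O(m\log(m\Delta))$ Newton steps when $A$ is integral with minors bounded by $\Delta$. For real $A$ with circuit imbalance $\kappa$ it needs $O(mn\log(m\kappa))$ steps. Both bounds hold for the ℓ₁ solution of $Ax\le b$, and the second for every solvable linear program with these constraints. These two applications require some bound on the size of a solution, but the step count does not depend on it. For linear programming, this removes a factor $\sqrt m$ from the best such bounds known to us for path-following methods.

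## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $n<m$, let $b\in\mathbb R^m$, and write $r(x)=Ax-b$. When the system $Ax\le b$ may have no solution, one can ask for a point of least total violation:

**[P]**
$$\min_x\ \sum_{i=1}^m\max\{0,r_i(x)\}.$$

We shall obtain **P**, and linear programming in general, as instances of the two-sided problem

**[L]**
$$f^*=\min_x\ \|r(x)\|_1 .$$

Madsen & Nielsen (1993) solved **L**, and Pınar & Chen (1999) solved **P**, by continuation. Each kink is rounded by a Huber function of width $\gamma$. The resulting piecewise quadratic function is minimized by a finite Newton method (Madsen & Nielsen (1990); see also Han (1980)). Then $\gamma$ is reduced, until extrapolation to $\gamma=0$ gives an exact solution. The termination proofs provide no polynomial bound on the number of Newton steps. Related regularization paths can have exponentially many pieces (Gärtner *et al* (2012), Mairal & Yu (2012)). A polynomial bound for a smoothing Newton method was recently obtained by Dai *et al* (2026), using smoothing derived from a barrier.

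Our starting point is the alternative, shifted Huber function of Pınar & Chen, whose quadratic zone extends to both sides of the kink. We sum its symmetric part over the widths $\gamma,2\gamma,4\gamma,\dots$. The sum is still piecewise quadratic, but its curvature falls off like that of a logarithmic barrier.

To state the results, call a nonzero vector of $\ker A^T$ *elementary* if its support is minimal. The *circuit imbalance* $\kappa=\kappa(A)$ is the largest ratio between the moduli of two nonzero entries of an elementary vector. Let $\kappa^*$ be the infimum of $\kappa(DA)$ over positive diagonal matrices $D$. For **L**, with an arbitrary real $b$, we prove the following.

1. If $A$ is integral and its $n\times n$ minors have modulus at most $\Delta$, an exact primal–dual solution is found in $O(m\log(m\Delta))$ Newton steps. For totally unimodular $A$ this is $O(m\log m)$.
2. For real $A$, the bounds $O(mn\log(m\kappa))$ and $O(m^2\log(m\kappa^*))$ hold.
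3. Along the way, relative accuracy $\varepsilon$ is reached within $O(\sqrt m\log(m/\varepsilon))$ steps.

The three exact bounds correspond to three settings of one integer parameter. The method does not need to know $\Delta$, $\kappa$ or $\kappa^*$. Given a bound on the size of a solution, items 1 and 2 extend to **P**, and item 2 extends to linear programming.

Bounds that depend only on the matrix go back to Tardos (1986). For path-following methods, the first was the $O(m^{7/2}\log(m\kappa))$ bound of Vavasis & Ye (1996). The work of Dadush *et al* (2024a), Allamigeon *et al* (2025) and Dadush *et al* (2024b) brought this down to $O(m^{5/2}\log(m\kappa^*))$ and $O(m^{3/2}n\log(m\kappa))$. These are the smallest such iteration bounds we know, and item 2 removes a factor $\sqrt m$ from each. The bit complexity and running time of this family of methods are treated by Dadush *et al* (2026a, 2026b). A recent preprint (arXiv:2612.15390) reports a strongly polynomial algorithm for all linear programs, with a polynomial of degree 50. We do not use it. Our results count Newton steps in exact arithmetic, and we claim no improvement in total running time or bit complexity.

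Several ingredients come from the interior point literature. The staircases of Section 3.1 are a form of the straight line complexity of Allamigeon *et al*, and their estimation by circuits follows Dadush *et al* (2024b). Our predictor is close to the trust-region step of Lan *et al* (2009), and its limit is a projection of the kind used by Ye (1992). The saving comes from Theorem 1. For *any* division of the rows into two classes, it gives a potential that never decreases and that gains a constant whenever the suitably scaled residuals move a constant distance. The Newton steps can then be charged to individual rows.

Section 2 describes the smoothed problem and its relation to the dual. Section 3 studies the minimizers as $\gamma$ decreases. Section 4 gives the method and counts its steps. Section 5 derives the results announced above. All constants in $O(\cdot)$ are absolute.

## 2. The structure of the accumulated Huber problem and duality

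Let $h(u)=u^2/2$ for $|u|\le1$, and $h(u)=|u|-1/2$ otherwise. The shifted Huber function of Pınar & Chen is $z/2+\gamma/4+(\gamma/2)h(z/\gamma)$. Put
$$\psi(u)=\frac12\sum_{j\ge0}h(2^{-j}u).$$
On a bounded interval, all but finitely many of these terms are quadratic. The accumulated Huber problem is

**[AH$^\gamma$]**
$$\min_x\ \Phi_\gamma(x)=\sum_{i=1}^m\psi(r_i(x)/\gamma).$$

Passing from $\Phi_\gamma$ to $\Phi_{\gamma/2}$ adds one ordinary Huber function. Since $\Phi_\gamma$ is strictly convex and coercive, it has a unique minimizer $x_\gamma$. The dual of **L** is

**[D]**
$$\min\ b^Ty\quad\text{over}\quad Y=\{y: A^Ty=0,\ \|y\|_\infty\le1\}.$$

For $y\in Y$ we have $y^Tr(x)=-b^Ty$ for every $x$, and $\operatorname{gap}(y)=f^*+b^Ty\ge0$. Scalar functions act on vectors componentwise. Stationarity shows that $y_\gamma=\psi'(r(x_\gamma)/\gamma)$ belongs to $Y$.

### 2.1 Structural properties

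Write $\langle u\rangle=\max\{1,|u|\}$. Let $j(u)$ be the least integer $j\ge0$ with $|u|<2^j$, and set $w(u)=\frac23\,4^{-j(u)}$. Then $\psi''=w$ except at the points $\pm2^j$. We measure distance in $\mathbb R^m$ by
$$d(v,v')=\|\theta(v)-\theta(v')\|_2,\qquad \theta(u)=\int_0^u\sqrt{w(t)}\,dt .$$

**LEMMA 1** The following hold for real $u,u'$.

(a) $\dfrac1{6\langle u\rangle^2}\le w(u)\le\dfrac2{3\langle u\rangle^2}$, $\quad\dfrac1{3\langle u\rangle}\le1-|\psi'(u)|\le\dfrac1{\langle u\rangle}$, $\quad 0\le|u|-u\psi'(u)\le\dfrac38$.

(b) If $|u|\ge1/2$ and $\lambda=2^k$ with $k\ge0$ an integer, then $\psi(\lambda u)=\psi(u)+(\lambda-1)|u|-k/4$ and $w(\lambda u)=w(u)/\lambda^2$.

(c) Both $|u|-\psi(u)$ and $u\psi'(u)-\psi(u)$ equal $\frac14\log_2\langle u\rangle+O(1)$.

(d) If $|\theta(u')-\theta(u)|\le1/8$, then $|u'-u|\le\langle u\rangle/2$. The latter inequality implies $1/4\le w(u')/w(u)\le4$.

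*Proof.* For $u\ge0$ and $j=j(u)$, summation gives $1-\psi'(u)=2^{-j}-\frac23 4^{-j}u$. Also $\langle u\rangle\le2^j\le2\langle u\rangle$. This yields (a).

For (b), iterate $\psi(2u)=\psi(u)+\frac12h(2u)$. Part (c) follows from (a) and (b).

A displacement of length $\langle u\rangle/2$ from $u$ changes $\theta$ by at least $1/(3\sqrt6)>1/8$, by (a). A displacement of at most this length changes $j$ by at most one. This proves (d). □

The primal and dual sizes of row $i$ are
$$s_i(\gamma)=\max\{\gamma,|r_i(x_\gamma)|\},\qquad z_i(\gamma)=\gamma/s_i(\gamma).$$
By Lemma 1(a),
$$\tfrac13z_i(\gamma)\le1-|(y_\gamma)_i|\le z_i(\gamma),\qquad \|r(x_\gamma)\|_1-y_\gamma^Tr(x_\gamma)\le\tfrac38m\gamma. \tag{1}$$
As on a central path, neither size can grow much when $\gamma$ is reduced.

**LEMMA 2** If $\gamma'\le\gamma$, then
$$\sum_i\frac{s_i(\gamma')}{s_i(\gamma)}\le4m,\qquad\sum_i\frac{z_i(\gamma')}{z_i(\gamma)}\le4m.$$
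If moreover $z_i(\gamma)\le1/m$, then $r_i(x_{\gamma'})$ has the sign of $r_i(x_\gamma)$.

*Proof.* Use primes for quantities at $\gamma'$. Both $y$ and $y'$ are orthogonal to $r-r'$, so (1) gives
$$\sum_i(|r_i'|-y_ir_i')+\sum_i(|r_i|-y_i'r_i)\le\tfrac34m\gamma .$$
All terms are nonnegative. The first sum yields $\sum_i|r_i'|/s_i\le9m/4$. Since $\gamma'\le s_i$, the first claim follows.

For rows with $|r_i|\ge\gamma$, let $\sigma_i$ be the sign of $r_i$. Over these rows the second sum yields $\sum(1-\sigma_iy_i')/z_i\le3m/4$, and hence $\sum z_i'/z_i\le9m/4$. Every other row has $z_i'/z_i\le1$. Finally, $z_i\le1/m$ forces $\sigma_iy_i'\ge1/4$. □

The dual size is determined, up to a factor $3m$, by the polytope $Y$. Define
$$\zeta_i(\gamma)=\max\{1-|y_i| : y\in Y,\ \operatorname{gap}(y)\le\gamma\}.$$
This function is concave and nondecreasing on $[0,\infty)$. It is positive for $\gamma>0$, because $0\in Y$.

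**LEMMA 3** We have $\zeta_i(\gamma)/(2m)\le z_i(\gamma)\le3m\,\zeta_i(\gamma)$.

*Proof.* By (1), $\operatorname{gap}(y_\gamma)\le m\gamma$. Therefore $z_i/3\le\zeta_i(m\gamma)\le m\zeta_i(\gamma)$.

Conversely, let $\operatorname{gap}(y)\le\gamma$ and $r=r(x_\gamma)$. Then
$$(1-|y_i|)\,|r_i|\le\|r\|_1-y^Tr=\|r\|_1-f^*+\operatorname{gap}(y)\le2m\gamma .$$
Together with $1-|y_i|\le1$, this gives $1-|y_i|\le2mz_i$. □

## 3. Behaviour of the minimizers as γ decreases

### 3.1 Staircases

A *staircase with $N$ pieces* is a positive continuous function on $(0,\infty)$ which, on each of $N$ consecutive intervals covering the half-line, is either constant or proportional to $\gamma$. Since $s_iz_i=\gamma$, these two types describe the two simple behaviours of a row: either its dual size or its primal size stays fixed.

**LEMMA 4** For every $b$ and $i$, the function $\zeta_i$ is within a factor $M$ of a staircase with at most $N$ pieces, in each of the following cases:

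(a) $N=2$ and $M=2\Delta$, if $A$ is integral with $n\times n$ minors of modulus at most $\Delta$;

(b) $N=2n+3$ and $M=4m\kappa$;

(c) $N=4m+1$ and $M=2m(\kappa^*)^2$.

*Proof.* (a) By Cramer's rule, at a vertex of $Y$ the number $1-|y_i|$ is zero or at least $1/\Delta$. Suppose $\zeta_i(0)>0$. Then the optimal face has a vertex with $|y_i|<1$, or two vertices with $y_i=1$ and $y_i=-1$. Thus $1/\Delta\le\zeta_i\le1$.

Otherwise $y_i$ equals a fixed $\sigma=\pm1$ on the optimal face. Let $a>0$ be the least gap of a vertex with $y_i\ne\sigma$. A point of gap at most $\gamma$, written as a convex combination of vertices, puts weight at most $\gamma/a$ on such vertices. Hence $\zeta_i(\gamma)\le2\min\{1,\gamma/a\}$. For the reverse bound, give weight $\frac12\min\{1,\gamma/a\}$ to the vertex attaining $a$, and the remaining weight to an optimal point. This shows $\zeta_i(\gamma)\ge\min\{1,\gamma/a\}/(2\Delta)$.

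(b), (c) Fix an optimal vertex $y^*$. Choose $\sigma=\pm1$ with $\sigma y_i^*\ge0$, and put $z^*=1-|y_i^*|$. Let $\omega(\gamma)$ be the maximum of $-\sigma g_i$ over the vectors $g$, elementary or zero, with $y^*+g\in Y$ and $b^Tg\le\gamma$.

For $y\in Y$, the difference $y-y^*$ is a sum of at most $m$ elementary vectors conforming to it in sign (Rockafellar (1969)). Each of these satisfies $y^*+g\in Y$, and so $0\le b^Tg\le\operatorname{gap}(y)$. It follows that $\zeta_i\le z^*+m\omega$. The points $y^*$ and $y^*+g/2$ show that $\zeta_i\ge\max\{z^*,\omega/2\}$. Thus $\zeta_i$ is within a factor $2m$ of $\max\{z^*,\omega\}$.

Consider the elementary feasible directions at $y^*$ with $-\sigma g_i=1$. Then
$$\omega(\gamma)=\max_g\ \min\{\gamma/b^Tg,\ t(g)\},$$
where $\gamma/0=\infty$, an empty maximum is zero, and $t(g)$ is the largest feasible step along $g$. We have $t(g)=\ell_j/|g_j|$ for a blocking index $j$. Here $\ell_j\in(0,2]$ is the distance from $y_j^*$ to its bound in the direction of $g_j$.

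For (b), group the directions by the value of $\min\{1,\ell_j\}$. There are at most $n+1$ values, since at most $n$ coordinates of $y^*$ lie strictly between their bounds. Each $t(g)$ is within a factor $2\kappa$ of the value of its group.

For (c), group the directions by $j$ and the sign of $g_j$. There are at most $2m$ groups. Within a group, $t(g)/t(g')=|g_ig_j'|/|g_jg_i'|$. This ratio is invariant under row scaling, so it is at most $(\kappa^*)^2$.

In both cases, replace $t(g)$ by a common value in each group, and keep only the direction with the least $b^Tg$. With $k$ groups we obtain the maximum of a constant and $k$ functions of the form $\min\{\gamma/a,t\}$. This maximum is nondecreasing, and its quotient by $\gamma$ is nonincreasing. Each constant and each slope therefore occurs on a single interval, which leaves at most $2k+1$ pieces. □

### 3.2 A monotone potential

Fix $\gamma$ and write $u=r(x)/\gamma$. Divide the rows into a set $I$ of *live* rows and a set $J$ of *frozen* rows. Give each frozen row a sign $\sigma_i=\pm1$, and put $\sigma_i=0$ on $I$. For $\lambda\ge1$ define
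$$F_\lambda(x)=\sum_{i\in I}\psi(\lambda u_i)+\sum_{i\in J}\big[\psi(u_i)+(\lambda-1)\sigma_iu_i\big].$$
Thus $F_1=\Phi_\gamma$. As $\lambda$ grows, the kinks of a live row move, while those of a frozen row stay in place. By Lemma 1(b),
$$F_\lambda-\Phi_{\gamma/\lambda}\ \text{ is constant on }\{x:\sigma_iu_i>\tfrac12\text{ for all }i\in J\}\quad\text{if }\lambda\text{ is a power of two}. \tag{2}$$

Let $D_\lambda$ be diagonal, with entries $\lambda$ on $I$ and $1$ on $J$. In the scaled residuals $v=D_\lambda u$ we have
$$F_\lambda=\sum_i\psi(v_i)+(\lambda-1)\sigma^Tv.$$
Let $v(\lambda)$ be the scaled residual at the minimizer, when there is one. With $p=\psi'(v(\lambda))$, stationarity reads $A^Ty(\lambda)=0$, where
$$y_i(\lambda)=p_i\quad(i\in I),\qquad y_i(\lambda)=\sigma_i+(p_i-\sigma_i)/\lambda\quad(i\in J). \tag{3}$$
Still with $v=v(\lambda)$, define
$$\Pi(\lambda)=\sum_{i\in I}\big[v_ip_i-\psi(v_i)\big]+\sum_{i\in J}\big[\psi(v_i)-\sigma_iv_i\big].$$

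**THEOREM 1** Let $1\le\alpha<\beta$, and suppose that $F_\beta$ has a minimizer. Then so does $F_\alpha$, and with $d=d(v(\alpha),v(\beta))$,
$$\Pi(\beta)-\Pi(\alpha)\ \ge\ \frac{\alpha}{\beta-\alpha}\,d^2+\frac1{32}\min\Big\{d^2,\frac1{64}\Big\}. \tag{4}$$

*Proof.* Use primes for quantities at $\beta$. The number $\alpha y'^Tu$ does not depend on $x$. Subtracting it from $F_\alpha$ leaves $\sum_i[\psi(v_i)-c_iv_i]$, where $c_i=p_i'$ on $I$ and $c_i=(1-\alpha/\beta)\sigma_i+(\alpha/\beta)p_i'$ on $J$. All $|c_i|<1$, so $F_\alpha$ is coercive and has a minimizer.

Now let unprimed quantities refer to that minimizer. We have $(y'-y)^T(u'-u)=0$. By (3), the $i$th term of this inner product, multiplied by $\alpha\beta$, equals
$$\alpha(p_i'-p_i)(v_i'-v_i)-(\beta-\alpha)\,T_i,\qquad
T_i=\begin{cases}(p_i'-p_i)\,v_i,&i\in I,\\ (p_i-\sigma_i)(v_i'-v_i),&i\in J.\end{cases}$$
Put $B(a,c)=\psi(a)-\psi(c)-\psi'(c)(a-c)$. The contribution of row $i$ to $\Pi(\beta)-\Pi(\alpha)$ is $T_i+B(v_i,v_i')$ on $I$, and $T_i+B(v_i',v_i)$ on $J$. Consequently
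$$\Pi(\beta)-\Pi(\alpha)=\frac{\alpha}{\beta-\alpha}(p'-p)^T(v'-v)+\sum_{I}B(v_i,v_i')+\sum_{J}B(v_i',v_i).$$

The Cauchy–Schwarz inequality, applied to the integral defining $\theta$, gives $(p_i'-p_i)(v_i'-v_i)\ge(\theta(v_i')-\theta(v_i))^2$. This accounts for the first term of (4).

If $|\theta(a)-\theta(c)|\le1/8$, then Lemma 1(d) gives
$$B(a,c)\ge w(c)(a-c)^2/8\ge(\theta(a)-\theta(c))^2/32.$$
Moreover $B(a,c)$ increases as $a$ moves away from $c$. Summing over the rows gives the second term. □

The first term of (4) will pay for short reductions of $\gamma$. The second will pay for long ones, whatever their length.

## 4. A continuation method

Throughout this section, $\delta=1/500$ and $K_0=128m^2$. The method has one integer parameter $\nu\ge2$.

Each row is live or frozen, and carries a tolerance $K_i$. A *period* of a row is a maximal run of stages during which its status is unchanged. At the current $x$ and $\gamma$, the observed sizes are $\bar s_i=\max\{\gamma,|r_i(x)|\}$ and $\bar z_i=\gamma/\bar s_i$. In outline:

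```
x := least squares solution;  γ := max |r_i(x)|;  stop if γ = 0
make every row live, with K_i := K_0
repeat (one stage)
    if extrapolation to γ = 0 is accepted, return its result
    jump: divide γ by an accepted power of two
    halve γ once more, subdividing this step if necessary
    update the status of the rows
end repeat
```

At the starting value $\gamma_0$, all residuals lie in the innermost quadratic zone. The starting point is therefore exactly $x_{\gamma_0}$.

### 4.1 Computing a minimizer

Let $\bar v\in\mathbb R^m$ be an estimate of $v(\lambda)$. It need not have the form $D_\lambda r(x)/\gamma$. Put $W=\operatorname{diag}(w(\bar v_i))$ and $\|\xi\|_W^2=\xi^TW\xi$. Linearizing the stationarity condition at $\bar v$ gives
$$A^TD_\lambda\big[\psi'(\bar v)+W(v^+-\bar v)+(\lambda-1)\sigma\big]=0,\qquad v^+=D_\lambda r(x^+)/\gamma. \tag{5}$$
This is a linear system for $x^+$ with matrix $A^TD_\lambda WD_\lambda A$. Every solution of such a system counts as a *Newton step*, whether or not its result is used. Define
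$$\rho(\bar v,\lambda)=\|v^+-\bar v\|_W .$$
If $\bar v=D_\lambda r(x)/\gamma$, then $x^+-x$ is the usual Newton direction for $F_\lambda$, and $\rho$ is the Newton decrement.

We *accept* $\lambda$ at $\bar v$ if $\rho(\bar v,\lambda)\le\delta$. To *move to* an accepted $\lambda$, we apply Newton's method with exact line search to $F_\lambda$, starting from $x^+$, until the decrement is at most $\delta/1000$. The final scaled residual becomes the new $\bar v$.

**LEMMA 5** (a) If $v(\lambda)$ exists and $d(\bar v,v(\lambda))\le1/10$, then $\rho(\bar v,\lambda)\le10\,d(\bar v,v(\lambda))$.

(b) If $\rho=\rho(\bar v,\lambda)\le\delta$, then $v(\lambda)$ exists and $d(\bar v,v(\lambda))\le50\rho$.

(c) A move takes $O(1)$ Newton steps and ends within distance $\delta/20$ of $v(\lambda)$.

*Proof.* Let $\mathcal B=\{v:\|v-\bar v\|_W\le1/5\}$. By Lemma 1(a) and (d), the matrix $\operatorname{diag}(w(v_i))$ lies between $W/4$ and $4W$ on $\mathcal B$. Hence $d$ is within a factor 2 of the $W$-distance there. As $d(\bar v,\cdot)$ increases along rays from $\bar v$, every point with $d(\bar v,v)\le1/10$ belongs to $\mathcal B$.

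(a) Put $\xi=v(\lambda)-\bar v$ and $\eta=\psi'(v(\lambda))-\psi'(\bar v)$. Let $P$ be the $W$-orthogonal projector onto the range of $D_\lambda A$. Comparing (5) with the exact stationarity condition gives
$$v^+-\bar v=\xi-P\xi+PW^{-1}\eta .$$
Thus $\rho\le5\|\xi\|_W\le10\,d(\bar v,v(\lambda))$.

(b) Regard $F_\lambda$ as a function on the affine space of scaled residuals. By (5), its gradient at $v^+$ is represented by $\psi'(v^+)-\psi'(\bar v)-W(v^+-\bar v)$. This vector has $W^{-1}$-norm at most $3\rho$. For points $v\in\mathcal B$ of the affine space,
$$F_\lambda(v)\ge F_\lambda(v^+)-3\rho\|v-v^+\|_W+\tfrac18\|v-v^+\|_W^2 . \tag{6}$$
Since $25\rho<1/5$, convexity confines the level set $\{F_\lambda\le F_\lambda(v^+)\}$ to $\|v-v^+\|_W\le24\rho$, inside $\mathcal B$. Claim (b) follows.

(c) All iterates, and the segments joining them, remain in this level set. The Hessians there are within a factor 16 of one another. At an iterate with decrement $\tau$, the exact line search therefore gains at least $\tau^2/32$, while the optimality gap is at most $8\tau^2$. So the gap contracts by the factor $255/256$ at each step.

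By (6), the initial gap is at most $18\delta^2$. The squared distance $d^2$ to $v(\lambda)$ is at most 32 times the gap. After $O(1)$ steps we have $d\le\delta/10^4$, and (a) shows that the stopping test is met. Whenever that test is met, (b) gives $d\le\delta/20$. □

### 4.2 Reduction of γ and stopping criterion

A stage starts with $\bar v=r(x)/\gamma$. The value $\gamma$, the statuses and hence the family $F_\lambda$ stay fixed until Step 4.

*Step 1 (stopping).* If all sufficiently large $\lambda$ are accepted at $\bar v$, return the limit of $x^+$ as $\lambda\to\infty$.

*Step 2 (jump).* Otherwise find a power of two $\lambda_0\ge1$ such that $\lambda_0$ is accepted at $\bar v$ and $2\lambda_0$ is not. Move to $\lambda_0$.

*Step 3 (halving).* Traverse the interval $[\lambda_0,2\lambda_0]$. To traverse $[\alpha,\beta]$, move to $\beta$ if it is accepted at the current $\bar v$. If it is not, call the interval *rejected*, and traverse its left half and then its right half.

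*Step 4 (statuses).* Replace $\gamma$ by $\gamma/(2\lambda_0)$.

- A live row is frozen, with $\sigma_i=\operatorname{sign}r_i(x)$, if $\bar z_i$ has fallen by a factor of at least $K_i$ since its period began.
- A frozen row is made live if $\bar s_i$ has fallen by a factor of at least $K_i$ since its period began.
- After every $\nu$th change of status of row $i$, its tolerance $K_i$ is squared.

The function $\rho(\bar v,\lambda)^2$ is rational in $\lambda$. So Step 2 is possible whenever $\lambda=1$ is accepted and Step 1 fails. Section 4.4 shows that this scalar search costs no more than a Newton step, and we count it as one.

We show by induction that two statements hold at the start of every stage:
$$d\big(r(x)/\gamma,\ r(x_\gamma)/\gamma\big)\le\delta/20, \tag{7}$$
$$\sigma_ir_i(x_{\gamma'})\ge16m\gamma'\quad\text{for all }i\in J\text{ and }\gamma'\le\gamma. \tag{8}$$
Both hold initially. By (7) and Lemma 5(a), the value $\lambda=1$ is accepted. By (7) and Lemma 1(d), the observed sizes are within a factor 2 of the true ones.

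**LEMMA 6** Suppose a stage starts with (7) and (8) and does not stop. Then it is finite and restores (7) and (8). Moreover, with $G=\Pi(2\lambda_0)-\Pi(1)$:

(a) $G$ is at least a positive absolute constant, and the stage takes $O(\sqrt G)$ Newton steps;

(b) during the stage, $z_i$ for $i\in I$ and $s_i$ for $i\in J$ fall by a factor of at most $16m$;

(c) $G=O(m)$.

*Proof.* By (7) and Lemma 5(b), $d(v(1),v(\lambda_0))\le1/8$. So the jump changes each $\langle v_i\rangle$ by a factor between $1/2$ and $3/2$, and $\sigma_iv_i(\lambda_0)\ge8m$ on $J$. By (2), the minimizer of $F_{\lambda_0}$ is $x_{\gamma_1}$, where $\gamma_1=\gamma/\lambda_0$.

Let $\gamma_2=\gamma_1/2$. Since $s_iz_i$ equals the smoothing parameter,
$$\frac{z_i(\gamma_1)}{z_i(\gamma_2)}=2\,\frac{s_i(\gamma_2)}{s_i(\gamma_1)},\qquad\frac{s_i(\gamma_1)}{s_i(\gamma_2)}=2\,\frac{z_i(\gamma_2)}{z_i(\gamma_1)}. \tag{9}$$
By Lemma 2, each of these two families of ratios has sum at most $8m$. This proves (b). With (8), it also gives $\sigma_ir_i(x_{\gamma_2})\ge\gamma$ on $J$. Hence $x_{\gamma_2}$ minimizes $F_{2\lambda_0}$, again by (2). Theorem 1 now applies throughout $[1,2\lambda_0]$.

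Suppose $\bar v$ is within $\delta/20$ of $v(\alpha)$, and $\beta$ is not accepted. Lemma 5(a) gives $d(\bar v,v(\beta))>\delta/10$, so
$$d(v(\alpha),v(\beta))>\delta/20. \tag{10}$$
By the choice of $\lambda_0$, this applies to $\alpha=1$ and $\beta=2\lambda_0$. The second term of (4) then bounds $G$ below.

It also applies to every rejected interval in Step 3, by Lemma 5(c). A rejected interval of length $2^{-l}\lambda_0$ therefore raises $\Pi$ by at least $2^l(\delta/20)^2$. Intervals of equal length do not overlap, and $\Pi$ is nondecreasing. The number of rejected intervals is thus at most
$$\sum_{l\ge0}\min\{2^l,\ 400\,G\,2^{-l}/\delta^2\}=O(\sqrt G).$$
Step 3 makes one more move than it has rejections. This proves (a).

To evaluate $G$, define for each $\gamma$, with $u_i=r_i(x_\gamma)/\gamma$,
$$P_i(\gamma)=u_i\psi'(u_i)-\psi(u_i),\qquad Q_i(\gamma)=\psi(u_i)-|u_i|-\tfrac14\log_2\gamma .$$
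Lemma 1(b) and (c) give
$$G=\sum_{I}\big[P_i(\gamma_2)-P_i(\gamma)\big]+\sum_{J}\big[Q_i(\gamma_2)-Q_i(\gamma)\big], \tag{11}$$
$$P_i=-\tfrac14\log_2z_i+O(1),\qquad Q_i=-\tfrac14\log_2s_i+O(1). \tag{12}$$
The bound on the sums of the ratios (9), together with concavity of the logarithm, proves (c).

It remains to restore the two statements. The last move ends within $\delta/20$ of $v(2\lambda_0)$. Passing to the unit $\gamma_2$ multiplies the frozen coordinates by $2\lambda_0$ and leaves the others unchanged. In both vectors the frozen coordinates have sign $\sigma_i$ and modulus at least $1/2$. The distance is therefore preserved, by Lemma 1(b), and (7) holds.

A newly frozen row has $z_i\le2/K_0$, and its residual at $x_{\gamma_2}$ has sign $\sigma_i$. By Lemma 2 it keeps that sign, and $z_i\le8m/K_0=1/(16m)$ from then on. This is (8). □

**LEMMA 7** If the method stops in Step 1, it yields optimal solutions of **L** and **D**.

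*Proof.* The vector $v^+$ is rational in $\lambda$ and bounded for large $\lambda$. So it has a limit $v^\infty$, with $\|v^\infty-\bar v\|_W\le\delta$. Since $A$ has rank $n$, the point $x^+$ also has a limit $x^\infty$. Its residuals are zero on $I$ and equal $\gamma v_i^\infty$ on $J$. The latter have the signs $\sigma_i$, by (7), (8) and Lemma 1(a).

Divide (5) by $\lambda$ and pass to the limit. We obtain $A^Ty=0$, where
$$y_i=\psi'(\bar v_i)+w(\bar v_i)(v_i^\infty-\bar v_i)\quad(i\in I),\qquad y_i=\sigma_i\quad(i\in J).$$
On $I$, the correction to $\psi'(\bar v_i)$ has modulus at most $\delta/\langle\bar v_i\rangle<1-|\psi'(\bar v_i)|$. Hence $y\in Y$ and $y^Tr(x^\infty)=\|r(x^\infty)\|_1$. □

### 4.3 Finite termination

**THEOREM 2** Suppose that each $\zeta_i$ is within a factor $M$ of a staircase with fewer than $\nu$ pieces. Then the method stops with an exact primal–dual optimal pair after $O(m\nu\log(mM))$ Newton steps.

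*Proof.* By Lemma 6(a), a stage takes $O(G)$ Newton steps, and $G$ is bounded away from zero. It suffices to bound the sum of $G$ over any initial sequence of stages. By (11), the contribution of each row telescopes over each of its periods.

Consider a live period with tolerance $K$, possibly unfinished. Before its last stage, $\bar z_i$ has fallen by a factor less than $K$. So $z_i$ has fallen by a factor less than $4K$. By Lemma 6(b), it falls by a factor of at most $64mK$ over the whole period. By (12), the period contributes at most $O(\log K)$. The same argument, with $s_i$ in place of $z_i$, applies to a frozen period.

We now count periods. Let $\varphi$ be the staircase of row $i$. By Lemma 3, $\bar z_i$ is within a factor $6mM$ of $\varphi$, and $\bar s_i$ is within that factor of $\gamma/\varphi$.

Suppose $K_i>(6mM)^2$. Then $\varphi$ cannot be constant throughout a completed live period. Nor can $\gamma/\varphi$ be constant throughout a completed frozen period. Successive completed periods therefore overlap pieces of alternating type, and these pieces occur in order. Fewer than $\nu$ periods can be completed, so $K_i$ is never squared again.

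Thus $K_i$ never exceeds $\max\{K_0,(6mM)^4\}$. Each tolerance serves for at most $\nu$ periods, and the logarithms of the tolerances form a geometric progression. Row $i$ contributes at most $O(\nu\log(mM))$ in total. Summing over the rows and applying Lemma 7 completes the proof. □

### 4.4 Implementation issues

Allow the arithmetic operations, comparisons, square roots and the usual manipulation of binary exponents. A system (5) then costs $O(mn^2)$ operations. A line search can be confined to the ball $\mathcal B$ of Lemma 5, where each coordinate meets at most two kinks. It takes $O(m)$ further operations by median selection.

For Steps 1 and 2, write the matrix of (5) as $\lambda^2C_I+C_J$. By Cramer's rule,
$$\pi(\lambda)=\det(\lambda^2C_I+C_J)^2\,\big(\rho(\bar v,\lambda)^2-\delta^2\big)$$
is a polynomial of degree at most $q=4n+2$, and $\pi(1)<0$.

Form the required Gram matrices once. A congruence, computed in $O(n^3)$ operations, makes $C_I+C_J$ the identity and $C_I$ tridiagonal. Each value of $\pi$ then costs $O(n^2)$, so interpolation gives its coefficients in $O(n^3)$. The sign of the leading coefficient decides Step 1. The limits in Lemma 7 are obtained by interpolation in the same way.

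For Step 2, let $e_k=\lfloor\log_2|\pi_k|\rfloor$ for each nonzero coefficient $\pi_k$. At a positive root of $\pi$, the two largest terms are within a factor $q$ of each other in modulus. The binary logarithm of the root is therefore within $1+\log_2q$ of some ratio $(e_k-e_l)/(l-k)$.

List $0$ and the nonnegative integers within $3+\log_2q$ of these ratios. Binary search in the sorted list finds neighbours $j<j'$ with $\pi(2^j)\le0<\pi(2^{j'})$. There is a root in $[2^j,2^{j'})$, and the construction of the list forces $j'=j+1$. Take $\lambda_0=2^j$. The whole search costs $O(mn^2)$ operations.

Unlike the ordinary Huber method, this one gives every row a positive weight in the Newton matrix. The constants were chosen for ease of proof, and the method has not been tested numerically.

## 5. Complexity results

**THEOREM 3** Let $A\in\mathbb R^{m\times n}$ have rank $n<m$, and let $b\in\mathbb R^m$ be arbitrary. In exact arithmetic, the method finds optimal solutions of **L** and **D** within

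(a) $O(m\log(m\Delta))$ Newton steps with $\nu=3$, if $A$ is integral with $n\times n$ minors of modulus at most $\Delta$;

(b) $O(mn\log(m\kappa))$ Newton steps with $\nu=2n+4$;

(c) $O(m^2\log(m\kappa^*))$ Newton steps with $\nu=4m+2$.

For every $\nu$ and every $\varepsilon\in(0,1)$, it produces a point with $\|r(x)\|_1\le(1+\varepsilon)f^*$ within $O(\sqrt m\log(m/\varepsilon))$ Newton steps.

*Proof.* Parts (a)–(c) combine Lemma 4 and Theorem 2.

At the start of a stage, (7) and Lemma 1 give $|r_i(x)|-(y_\gamma)_ir_i(x)\le3\gamma$ for every $i$. Thus $\|r(x)\|_1\le f^*+3m\gamma$. The least squares residual has Euclidean norm at most $f^*$, so $\gamma_0\le f^*$. Each stage at least halves $\gamma$, and takes $O(\sqrt m)$ steps by Lemma 6(a) and (c). The last claim follows. □

**COROLLARY 1** Let a number $R\ge0$ be given such that some solution $x^*$ of **P** has $r_i(x^*)\ge-R$ for all $i$. Then **P** is solved exactly within the bounds (a)–(c) of Theorem 3, whatever the size of $R$.

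*Proof.* For real $t$,
$$|t|+|t+R|=R+2\max\{0,t\}+2\max\{0,-t-R\}.$$
Hence every minimizer of $\sum_i(|r_i(x)|+|r_i(x)+R|)$ solves **P**. This is an instance of **L** in which each row of $A$ occurs twice. Repeating rows does not increase $\Delta$, $\kappa$ or $\kappa^*$. □

Some solution of **P** has zero residuals in $n$ independent rows. Any $R\ge(n\kappa+1)\|b\|_\infty$ is therefore admissible. For integral $A$ we have $\kappa\le\Delta$, so Hadamard's inequality supplies an explicit $R$.

**COROLLARY 2** Suppose that $\min\{c^Tx:Ax\le b\}$ has an optimal solution $x^*$ with multiplier vector $\mu^*$. Let a number $R>\max\{\|r(x^*)\|_\infty,\|\mu^*\|_\infty\}$ be given. Then an exact optimal solution is found within the bounds (b) and (c) of Theorem 3, independently of $b$, $c$ and $R$.

*Proof.* Write $c=A^Ta$, and enlarge $R$ so that $R\ge4\|a\|_\infty$. Since $R>\|\mu^*\|_\infty$, the solutions of the program are exactly the minimizers of $c^Tx+R\sum_i\max\{0,r_i(x)\}$. Up to a positive factor and an additive constant, this function is
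$$\sum_i(|r_i|+t_ir_i),\qquad t_i=1+2a_i/R\in[\tfrac12,\tfrac32].$$
Replace $t_ir_i$ by $t_i(|r_i+R|-R)$. This does not decrease the function anywhere, and leaves its value at $x^*$ unchanged. Every minimizer of the new function therefore solves the program.

The new problem is an instance of **L** whose rows are those of $A$ and their multiples by $t_i$. Its circuit imbalance is at most $3\kappa(A)$, and its optimally scaled imbalance is at most $\kappa^*(A)$. □

**EXAMPLE** The order of the bound in Theorem 3(a) is attained by the method when $\Delta=1$. Take $n=1$, $m=2k+1$, and let $A$ be a column of ones. Let $b$ have the entries $0,\pm E,\dots,\pm E^k$, with $E=12K_0$. By symmetry $x_\gamma=0$, which is also the unique solution of **L**. Thus $z_i=\min\{1,\gamma/|b_i|\}$ whenever $b_i\ne0$.

Every such row must be frozen before the method stops. During its first period, $z_i$ falls by a factor of at most 3 per stage, from $1$ to a value in $[1/(6K_0),2/K_0]$. The corresponding ranges of $\gamma$ are disjoint for different values of $|b_i|$. The method therefore performs at least $k\log_3(K_0/2)=\Omega(m\log m)$ stages.
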